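\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Kesten--Stigum Threshold with an Untrusted Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Steinhardt and Valiant showed that a community of $\alpha n$ vertices in a sparse random graph can be recovered even when the rest of the graph is arbitrary. They needed degree about $1/\alpha^3$, where $1/\alpha^2$ suffices in the fully random model, and they suggested that the threshold for robust recovery might equal the computational threshold of the random model.

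We show that the answer depends on when the adversary moves. If the untrusted part is chosen without seeing the random edges, a polynomial-time algorithm achieves weak list recovery everywhere above the Kesten--Stigum threshold, with the exact constant, however small $\alpha$ is. Earlier robust algorithms at this threshold tolerate only a small fraction of corruptions. If the untrusted part is chosen afterwards, recovery can be impossible at any constant multiple of the threshold, even with unlimited time.

List-decodable mean estimation behaves in the same way. For $n\gtrsim\alpha^{-4}$ points in $\R^d$, the optimal squared error is of order $1/\alpha+d/(\alpha n)$ against the first adversary and $1/\alpha+d/(\alpha^2n)$ against the second. We attain the first rate efficiently, which gives accurate community recovery at degree $O(1/\alpha^2)$.
\end{abstract}

\section{Introduction}

How much harder is it to find a cluster when nothing is known about the data outside it? Charikar, Steinhardt and Valiant \cite{CSV} introduced algorithms for this situation, and their results on planted partitions led them to ask whether robustness and computation have the same threshold. We study their question in the following model.

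\begin{definition}[Community with an Untrusted Remainder]
Let $0<\alpha\le\frac12$ and $a,b\ge0$. There is an unknown set $I\subseteq[n]$ of $\alpha n\pm n^{2/3}$ vertices. Independently, each pair inside $I$ is an edge with probability $a/n$, and each pair with one end in $I$ is an edge with probability $b/n$. An adversary who knows $I$ chooses the graph on $[n]\setminus I$. The adversary is \emph{oblivious} if it chooses before the random edges are drawn, and \emph{adaptive} if it chooses afterwards.
\end{definition}

Throughout, $G$ is the resulting graph, $A$ is its adjacency matrix, the parameters $\alpha,a,b$ are known, and
\[
\Delta=\alpha a+(1-\alpha)b,\qquad \theta=\alpha(a-b),\qquad \chi=\one_I-\alpha\one .
\]

\begin{definition}[Weak List Recovery]
Fix $\alpha,a,b$. An algorithm achieves \emph{weak list recovery} if it outputs $O(1)$ sets and, for some constant $\delta>0$, with probability $1-o(1)$ one of them has $\ip{\chi}{\one_T}=|T\cap I|-\alpha|T|\ge\delta n$. The bounds must be uniform over $I$ and the adversary.
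\end{definition}

When $\alpha=1/k$, an oblivious adversary can complete $G$ to the symmetric stochastic block model with $k$ communities. There the \emph{Kesten--Stigum} condition $\theta^2>\Delta$ suffices for efficient weak recovery \cite{Mas,MNS2,AS}. It is necessary for $k=2$ \cite{MNS1}, and conjecturally necessary for efficient algorithms for every $k$ \cite{DKMZ,HS}. Our question is therefore:
\begin{quotation}
\noindent\emph{Does the Kesten--Stigum condition still suffice when only one community can be trusted?}
\end{quotation}
Even an oblivious adversary has considerable power. It can create a growing number of eigenvectors that look as promising as $\chi$. It controls most of the edges, so $G$ need not be close to any block model.

\paragraph{Our contributions.} We answer the question for both adversaries.
\begin{itemize}
\item \textbf{Oblivious adversaries:} Weak list recovery is possible in polynomial time whenever $\theta^2>\Delta$.
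\item \textbf{Adaptive adversaries:} For every $C$ and all small $\alpha$, there are parameters with $\theta^2=C\Delta$ for which it is impossible.
\item \textbf{Mean estimation:} Against an oblivious adversary, $O(d+\alpha^{-4})$ points suffice for the optimal error $O(\alpha^{-1/2})$. Against an adaptive one, the $\Omega(d/\alpha)$ points used in earlier work are necessary.
\item \textbf{Accurate recovery:} With oblivious corruptions, the degree needed in the planted partition model of \cite{CSV} drops from $\tilde O(1/\alpha^3)$ to $O(1/\alpha^2)$.
\end{itemize}
The adversary in \cite{CSV} is adaptive, so our algorithms assume more than theirs. The two lower bounds show that this assumption cannot simply be dropped.

\paragraph{Technical highlights.} Our main tool turns a \emph{test} into an \emph{estimator} (Lemma~\ref{lem:reduce}). Suppose that a Lipschitz graph statistic is much larger on $G$ than on an Erd\H{o}s--R\'enyi graph. Interpolating between the two graphs gives a rule that predicts hidden edges of $G$ better than chance. Hidden edges at $I$ are fresh randomness, so a rule can predict them only by knowing something about $I$. If it does know something, we read that off. If it does not, then $I$ stands out as a place where prediction fails. We never have to tell real structure from fake structure, because either one reveals $I$.

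\paragraph{Related work.} In a directed version of the model, \cite{CSV} recover $I$ when $(a-b)^2/a\gg\log(2/\alpha)/\alpha^3$. Later mean estimators \cite{CMY,DKKLT} remove the logarithm, and \cite{SCV} reach $\log(2/\alpha)/\alpha^2$ with an inefficient algorithm. The dense analogue is semirandom planted clique \cite{FK}, where an information-theoretic lower bound at $\sqrt n$ \cite{Ste} has been nearly matched by algorithms \cite{BKS,BBKS}.

Robust algorithms at the exact Kesten--Stigum threshold appear in \cite{BMR,DDNS,DDHS,MRW,HHMRS}. They allow adaptive corruption of a small fraction of the edges or vertices, so they are incomparable with Theorem~\ref{thm:ks}. Monotone adversaries are known to move the threshold \cite{MPW}. Oblivious and adaptive contamination have been separated for mean testing \cite{CHLLN}, and are equivalent after a polynomial increase in sample size \cite{BV}.

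\paragraph{Comparison of techniques.} Our test is a semidefinite program built from the Bethe Hessian \cite{SKZ}; for related uses see \cite{FM,MRW}. The only substantial external input to its analysis is the spectral bound of \cite{BLM} for the \emph{unplanted} random graph. The interpolation is a version of Yao's hybrid argument \cite{Yao}. Holding out edges is a familiar device in block models \cite{HS}. Our mean estimator runs the barrier method of \cite{BSS} on the untrusted data, whereas \cite{CSV} apply that method to the good data in their analysis.

\paragraph{Outline.} Section~\ref{sec:results} states the results. Section~\ref{sec:alg} gives the graph algorithm and Section~\ref{sec:proof} analyzes it. Section~\ref{sec:mean} treats mean estimation, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:app} accurate recovery.

\section{Main Results and Implications}\label{sec:results}

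\subsection{Main Results}

\begin{theorem}\label{thm:ks}
If $\theta^2>\Delta$, then a polynomial-time algorithm achieves weak list recovery against oblivious adversaries.
\end{theorem}

By the results on block models quoted above, the condition is optimal for $\alpha=\frac12$, and conjecturally optimal among efficient algorithms for every $\alpha=1/k$. The theorem allows $a<b$, including planted independent sets. Its constants come from a compactness argument, and we do not estimate them.

\begin{theorem}\label{thm:adaptive}
For every $C>0$ and all sufficiently small $\alpha$, there are $a>b>0$ with $\theta^2=C\Delta$ such that no algorithm, whatever its running time, achieves weak list recovery against adaptive adversaries.
\end{theorem}

Thus the adaptive robustness threshold exceeds the computational threshold of the random model by an unbounded factor.

\paragraph{Mean estimation.} Now we observe $n$ points in $\R^d$, of which $\alpha n$ are drawn independently from a distribution with mean $\mu$ and covariance at most $\sigma^2\mathrm{Id}$. An oblivious adversary knows the distribution, and chooses the other points without seeing these draws. An adaptive adversary sees them.

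\begin{theorem}\label{thm:mean}
Let $n\ge C\alpha^{-4}$ for a large absolute constant $C$. Against an oblivious adversary, a polynomial-time algorithm outputs $O(1/\alpha)$ candidates $\hat\mu_j$ such that, with probability $0.99$,
\[
\min_j\|\hat\mu_j-\mu\|^2=O\Big(\sigma^2\Big(\frac1\alpha+\frac{d}{\alpha n}\Big)\Big).
\]
\end{theorem}

The first term is necessary even with infinite data \cite{DKS}. The second is the error of the empirical mean when the good points are known. With adaptivity it grows by a factor $1/\alpha$, matching the known upper bound (Lemma~\ref{lem:base}):

\begin{theorem}\label{thm:meanlower}
Let $\alpha=1/k$ with $k$ prime, let $2\le r\le k$, let $k^2$ divide $n$, and let $d\ge C\log k$ for a large absolute constant $C$. For every algorithm that outputs at most $r/(2\alpha)$ candidates, there are a Gaussian $N(\mu,\mathrm{Id})$ and an adaptive adversary such that $\min_j\|\hat\mu_j-\mu\|^2\ge d/(4r\alpha^2n)$ with probability at least $1/3$.
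\end{theorem}

\subsection{Implications}

In the directed model of \cite{CSV}, each $u\in I$ sends an edge to $v$ with probability $a/n$ if $v\in I$ and $b/n$ otherwise. The edges leaving all other vertices are arbitrary. In the next result $\alpha,a,b$ may depend on $n$.

\begin{corollary}\label{cor:partition}
Suppose that $|I|\ge\alpha n$, that $n\ge C\alpha^{-4}$, and that the adversary is oblivious. In the directed model, a polynomial-time algorithm outputs $O(1/\alpha)$ sets such that, with probability $0.95$, one of them satisfies
\[
|T\triangle I|=O\Big(\frac{\max(a,b)}{\alpha^2(a-b)^2}\Big)\cdot\alpha n .
\]
The same holds in the undirected model with $O(1/\alpha^2)$ sets.
\end{corollary}

For $\alpha=1/k$ and $a=2b$, we recover $99\%$ of the community at $a=O(k^2)$, in place of the $O(k^3\log k)$ of \cite{CSV}.

\section{Algorithm}\label{sec:alg}

In this section and the next, $\theta^2>\Delta$. Since $\alpha\le\frac12$ we have $|\theta|\le\Delta$, and hence $\Delta>1$. Fix a real number $t$ with
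\[
t\theta>1\qquad\text{and}\qquad t^2\Delta<1 .
\]

\paragraph{The test.} The Bethe Hessian $H=H(t)$ of a graph is the symmetric matrix given by
\[
(Hy)_v=(1-t^2)y_v-t\sum_{w\sim v}(y_w-ty_v).
\]
Our test statistic is
\[
\Phi=\max\Big\{-\big\langle H+\tfrac{4\Delta}{n}\one\one^\top,\,X\big\rangle \;:\; X\succeq0,\ X_{vv}\le1\text{ for all }v\Big\}.
\]
For a pair $e$, let $\partial_e\Phi$ be the value with $e$ present minus the value with $e$ absent. An edge changes $\ip HX$ by at most $2t^2+2|t|\le4$, so $|\partial_e\Phi|\le4$. We treat $\Phi$ as exactly computable. A deterministic approximation to within $1$ changes only constants.

\paragraph{Hiding edges.} Fix a small constant $c>0$, and let $s\in[0,1]$. Mark the pairs independently as \emph{probed}, \emph{shown} or \emph{hidden}, with probabilities $c$, $(1-c)s$ and $(1-c)(1-s)$. Let $Z$ be the set of endpoints of probed edges of $G$. Its purpose is to catch vertices of large degree. A pair is \emph{active} if it is not probed and does not meet $Z$.

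Let $G_s$ agree with $G$ on the active shown pairs, and contain every other pair independently with probability $\Delta/n$. Thus $G_0$ is an Erd\H{o}s--R\'enyi graph. Define a symmetric matrix $g$ and a vector $q$ by
\[
g_{vw}=\begin{cases}\partial_{vw}\Phi(G_s)&\text{if $vw$ is active and hidden,}\\0&\text{otherwise,}\end{cases}
\qquad q_v=\sum_w\Big(A_{vw}-\frac\Delta n\Big)g_{vw}.
\]
The matrix $g$ is a prediction of the hidden edges, and $q_v$ measures its success at $v$.

\paragraph{Local patterns.} The \emph{$j$-ball} of $v$ is the graph, rooted at $v$, formed by the edges that have an endpoint at distance less than $j$ from $v$. A \emph{pattern} $F$ is a radius $j$ together with a finite rooted graph. We write $T_F$ for the set of vertices of $G$ whose $j$-ball is isomorphic to it.

\paragraph{Algorithm 1.} The finite set of patterns $\cF$ and the constants $c,\gamma,L,\delta_1$ are fixed in Section~\ref{sec:proof}.
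\begin{enumerate}
\item For each $F\in\cF$, output $T_F$ and its complement.
\item Repeat $\lceil\log^2n\rceil$ times: draw $s$ uniformly from $[0,1]$, draw the marks and $G_s$, and compute $(g,q)$.
\item Keep the pair $(g,q)$ that maximizes $\ip\one q-\gamma\|q\|^2$.
\item Let $z$ range over $q/\|q\|$ and the $L$ unit eigenvectors of $g$ with largest absolute eigenvalue. Form $z'=\frac12\delta_1\sqrt n\,z$, and set its entries outside $[-1,1]$ to zero. Output a set containing each $v$ independently with probability $(1+z'_v)/2$, and its complement.
\end{enumerate}

\section{Approach and Proof Outline}\label{sec:proof}

Fix $I$ and the adversary's graph, and put $f(s)=\E[\Phi(G_s)\mid G]$. All constants and $o(\cdot)$ terms are uniform over the fixed choices. The proof has three parts. First, the test is silent on a random graph.

\begin{lemma}\label{lem:null}
$f(0)=o(n)$.
\end{lemma}

Second, the adversary cannot silence the test without exposing $I$ locally.

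\begin{lemma}\label{lem:dich}
There are a finite set of patterns $\cF$ and constants $\delta_0,c,\eps>0$ such that, with probability $1-o(1)$, either $|\ip\chi{\one_{T_F}}|\ge\delta_0n$ for some $F\in\cF$, or $f(1)\ge2\eps n$.
\end{lemma}

Third, a test that fires yields an estimator. This part holds for any statistic $\Phi$ with $|\partial_e\Phi|\le4$.

\begin{lemma}\label{lem:reduce}
For all $c\in(0,1)$ and $\eps>0$ there are $\gamma,L,\delta_1>0$ such that, with probability $1-o(1)$, the following holds. If $f(1)-f(0)\ge\eps n$, then Step 4 outputs a set $T$ with $\ip\chi{\one_T}\ge\delta_1^2n/10$.
\end{lemma}

Theorem~\ref{thm:ks} follows: Step 1 succeeds in the first case of Lemma~\ref{lem:dich}, and Step 4 in the second.

\paragraph{Two facts about trees.} Lemmas~\ref{lem:null} and~\ref{lem:dich} both use a local approximate solution of $Hy\propto\phi$. Given a locally finite graph, vertex labels $\phi$, a real $\lambda$ and an integer $r\ge1$, set $m^0_{v\to w}=\phi_v$ and
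\begin{equation}\label{eq:y}
m^{j+1}_{v\to w}=(1-t\lambda)\phi_v+t\!\!\sum_{u\sim v,\,u\ne w}\!\!m^j_{u\to v},\qquad
y_v=(1-t\lambda)\phi_v+t\sum_{u\sim v}m^r_{u\to v}.
\end{equation}
Then $y_v$ is linear in $\phi$ and depends only on the labelled $(r+1)$-ball of $v$. Let $\cT$ be the Galton--Watson tree with root $o$ and Poisson$(\Delta)$ offspring, with children ordered at random.

\begin{lemma}\label{lem:tree}
Let $|\lambda|\le\Delta$, and let $\phi$ be random labels on $\cT$ with $\E[\phi_u\phi_v\mid\cT]=\beta(\lambda/\Delta)^{\dist(u,v)}$. Put $e=Hy-(1-t^2)(1-t\lambda)\phi$. Then $\E\phi_oy_o=\beta$. As $r\to\infty$, $\E y_o^2$ stays bounded and $\E e_o^2\to0$.
\end{lemma}

\begin{lemma}\label{lem:limit}
Take a sequence of oblivious instances with $n\to\infty$ and $\E\ip\chi{\one_{T_F}}=o(n)$ for every pattern $F$. Along a subsequence, the labelled graph $(G,\chi)$ with a uniform root converges locally in distribution. The limit is $\cT$ with random labels satisfying
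\[
\E[\chi_v\mid\cT]=0,\qquad \E[\chi_u\chi_v\mid\cT]=\alpha(1-\alpha)(\theta/\Delta)^{\dist(u,v)} .
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:reduce}}

\emph{Some repetition predicts well.} Fix $G$ with $f(1)-f(0)\ge\eps n$. Given the probed pairs, the edges of $G_s$ are independent, and an active pair $e$ is present with probability $sA_e+(1-s)\Delta/n$. The expectation of $\Phi$ is multilinear in these probabilities, so
\[
f'(s)=\E\Big[\sum_{e\text{ active}}\Big(A_e-\frac\Delta n\Big)\partial_e\Phi(G_s)\Bigm|G\Big].
\]
The value $\partial_e\Phi(G_s)$ does not depend on whether $e$ is shown or hidden. Therefore
\[
\E[\ip\one q\mid G,s]=2(1-s)f'(s).
\]
A vertex of degree $D$ avoids $Z$ with probability $(1-c)^D$, and $(D+\Delta)^2(1-c)^D$ is bounded in $D$. Hence $|f'(s)|\le C_1n$ and $\E[\|q\|^2\mid G,s]\le C_1n$ for a constant $C_1$.

The set of $s$ with $f'(s)\ge\eps n/2$ has measure at least $\eps/(2C_1)$. So with probability at least $\eps/(4C_1)$, the chosen $s$ lies in this set and has $1-s\ge\eps/(4C_1)$. Put $\eps_1=\eps^2/(16C_1)$ and $\gamma=2\eps_1/C_1$. For such $s$, the variable $W=\ip\one q-\gamma\|q\|^2$ has mean at least $2\eps_1n$. It never exceeds $n/(4\gamma)$, so $W\ge\eps_1n$ with probability at least $4\gamma\eps_1$. With probability $1-o(1)$, the pair kept in Step 3 thus has $W\ge\eps_1n$, and so
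\begin{equation}\label{eq:q}
\ip\one q\ge\eps_1n,\qquad\|q\|\le\sqrt n/\gamma .
\end{equation}

\emph{Prediction on $I$.} Now let $G$ be random, and consider one repetition. Condition on its coins and on the entries of $A$ that are not hidden. This determines $g$. Because the adversary is oblivious, the hidden entries meeting $I$ remain independent with their original laws. For $v\in I$ and $w\ne v$ we have $\E A_{vw}-\Delta/n=(a-b)\chi_w/n$. Hence $\ip{\one_I}q$ has conditional mean $\frac{a-b}n\one_I^\top g\chi$ and conditional variance $O(n)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every repetition satisfies
\begin{equation}\label{eq:key}
\alpha\ip\one q=\frac{a-b}{n}\,\one_I^\top g\chi-\ip\chi q+O(n^{2/3}).
\end{equation}

\emph{Rounding.} By \eqref{eq:q} and \eqref{eq:key}, either $|\ip\chi q|=\Omega(\sqrt n\,\|q\|)$ or $\|g\chi\|=\Omega(n^{3/2})$. Since $\|g\|_F\le4n$, the top eigenvectors $z_1,\dots,z_L$ of $g$ satisfy
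\[
\|g\chi\|^2\le16n^2\max_{i\le L}\ip\chi{z_i}^2+16n^3/L .
\]
So for $L$ large and $\delta_1$ small, some $z$ in Step 4 has $|\ip\chi z|\ge\delta_1\sqrt n$. The entries of $z$ exceeding $2/(\delta_1\sqrt n)$ in absolute value have $\ell_1$ norm at most $\delta_1\sqrt n/2$. Hence $|\ip\chi{z'}|\ge\delta_1^2n/4$. With probability $1-o(1)$ the random set has $\ip\chi{\one_T}=\frac12\ip\chi{z'}+o(n)$, so it or its complement is as claimed. \qed

\subsubsection*{Proof of Lemma~\ref{lem:tree}}

Put $\xi^j=m^{j+1}-m^j$. For $w\sim v$ we have $y_v=m^{r+1}_{v\to w}+tm^r_{w\to v}$, and therefore
\[
y_w-ty_v=(1-t^2)m^r_{w\to v}+\xi^r_{w\to v}-t\xi^r_{v\to w}.
\]
Also $\xi^j_{v\to w}=t\sum_{u\sim v,\,u\neq w}\xi^{j-1}_{u\to v}$ for $j\ge1$. Substituting into the definition of $H$ gives
\begin{equation}\label{eq:e}
e_o=-t\sum_{w\sim o}\xi^r_{w\to o}+t^3(\deg o-1)\sum_{w\sim o}\xi^{r-1}_{w\to o}.
\end{equation}
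All three quantities in the lemma are quadratic in $\phi$. We may thus take $\phi$ to be the Gaussian Markov field in which $\phi_o\sim N(0,\beta)$ and each child equals $\lambda/\Delta$ times its parent plus independent noise of variance $\beta(1-\lambda^2/\Delta^2)$.

Consider messages from a vertex $v$ to its parent. The increment $\xi^0$ is $t$ times the sum of the children's labels, minus $t\lambda\phi_v$, so it has mean zero given $\phi_v$. By induction, given $\phi_v$ and the number of children, $\xi^j/t$ is a sum of independent centered terms, one for each child. Hence $\E(\xi^j)^2=(t^2\Delta)^j\,\E(\xi^0)^2$, and \eqref{eq:e} gives $\E e_o^2=O((t^2\Delta)^r)$. Finally, $(\phi_o,y_o)$ has the law of $(\phi_v,\phi_v+\xi^0+\dots+\xi^r)$. This gives the other two claims. \qed

\subsubsection*{Proof of Lemma~\ref{lem:null}}

Let $B$ be the non-backtracking matrix of $G_0$. Bordenave, Lelarge and Massouli\'e \cite{BLM} prove that for fixed $\Delta>1$, with probability $1-o(1)$, one eigenvalue of $B$ is $\Delta+o(1)$ and all others have modulus at most $\sqrt\Delta+o(1)$. By the Ihara--Bass formula,
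\[
\det(\mathrm{Id}-uB)=(1-u^2)^{|E(G_0)|-n}\det H(u).
\]
Note that $H(0)=\mathrm{Id}$. If $t<0$, then $\det H(u)$ has no zero in $[t,0]$. So $H\succ0$ and $\Phi(G_0)=0$.

If $t>0$, then $\det H(u)$ has a single, simple zero in $[0,t]$. The kernel there is one-dimensional, so $H$ has at most one negative eigenvalue. Define $y$ on $G_0$ by \eqref{eq:y} with $\phi=\one$ and $\lambda=\Delta$. Then $Hy=-\kappa\one+e$, where $\kappa=(1-t^2)(t\Delta-1)\in(0,\Delta)$.

The graph $G_0$ converges locally to $\cT$, and its ball sizes have bounded moments of every order. So the averages of $y_v$, $y_v^2$ and $e_v^2$ converge in probability to their expectations on $\cT$. By Lemma~\ref{lem:tree}, for large $r$ we have $y^\top Hy\le-\kappa n/2$ with probability $1-o(1)$. Then $H$ is positive semidefinite on $\{x:x^\top Hy=0\}$, and so every $x$ satisfies
\[
x^\top Hx\ge\frac{(x^\top Hy)^2}{y^\top Hy}\ge-\frac{4\kappa}n\ip\one x^2-\frac4{\kappa n}\ip ex^2 .
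\]
Every feasible $X$ has $e^\top Xe\le\|e\|_1^2\le n\|e\|^2$. Thus $\Phi(G_0)\le4\|e\|^2/\kappa$. As $r$ is arbitrary, $\Phi(G_0)/n\to0$ in probability. For either sign of $t$, the bound $0\le\Phi(G_0)\le4|E(G_0)|$ now gives $f(0)=o(n)$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:limit}}

\emph{Concentration.} Consider the number of vertices whose $j$-ball is a given finite labelled graph. If toggling an edge changes whether $v$ is counted, then $v$ is joined to an end of that edge by a path of bounded length whose vertices have bounded degree. So the count changes by $O(1)$, and it has variance $O(n)$ by the Efron--Stein inequality. This holds for every oblivious instance.

\emph{Tightness.} Pass to a subsequence along which the probability of each finite labelled ball converges. By hypothesis, each pattern has the same limiting probability for a uniform root as for a uniform root in $I$. Suppose that the size of the $(j-1)$-ball of a uniform root is tight. A root $o\in I$ has a tight number of neighbors. They are independent of $G-o$, and uniform within $I$ and within its complement. So the size of its $j$-ball is tight. The limiting probabilities of patterns of radius $j$ then sum to one, which gives tightness for a uniform root as well.

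By induction we get local limits $P$, $P_I$ and $P_O$ of the labelled graph, for a root that is uniform in $[n]$, in $I$, and outside $I$. They satisfy $P=\alpha P_I+(1-\alpha)P_O$, and they have the same unlabelled marginal.

\emph{A recursion.} By concentration, the empirical laws of the balls in $G-o$, inside and outside $I$, converge to $P_I$ and $P_O$. By tightness, the distance between independent uniform vertices tends to infinity. So under $P_I$ the root is joined to the roots of a Poisson$(\Delta)$ number of disjoint, independent graphs, each with law
\begin{equation}\label{eq:rec}
\frac{\alpha aP_I+(1-\alpha)bP_O}{\Delta}=\frac\theta\Delta P_I+\Big(1-\frac\theta\Delta\Big)P .
\end{equation}
Forgetting labels, this is the recursion that defines $\cT$. The common unlabelled marginal is therefore the law of $\cT$.

\emph{The labels.} Under $P$, the label $\chi_o$ has mean zero and is independent of $\cT$. Local limits of finite graphs obey the mass transport principle \cite{BS}, so a conditional identity at the root holds at every vertex. Thus $\E_P[\chi_v\mid\cT]=0$ for all $v$. Now \eqref{eq:rec} and induction on distance give $\E_{P_I}[\chi_v\mid\cT]=(1-\alpha)(\theta/\Delta)^{\dist(o,v)}$. Finally, $\E_P[\chi_o\chi_v\mid\cT]=\alpha\,\E_{P_I}[\chi_v\mid\cT]$, and mass transport extends this to all pairs. \qed

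\subsubsection*{Proof of Lemma~\ref{lem:dich}}

\emph{A witness.} Define $y$ by \eqref{eq:y} with $\phi=\chi$ and $\lambda=\theta$. In any limit from Lemma~\ref{lem:limit}, Lemma~\ref{lem:tree} gives
\[
\E[y_o(Hy)_o]\to(1-t^2)(1-t\theta)\alpha(1-\alpha)<0\qquad\text{as }r\to\infty .
\]
Fix $r\ge1$ for which the left side is negative. Let $x_v=y_v/K'$ if the $(r+1)$-ball of $v$ has at most $K$ vertices, and $x_v=0$ otherwise. Here $K'$ is a constant, depending on $K$, that ensures $|x_v|\le1$ on every graph.

By dominated convergence we can fix $K$ so that $\E[x_o(Hx)_o]=-6\eps$ for some $\eps>0$. Also $\E x_o=0$. These expectations involve only the first two conditional moments of the labels, so $r,K,\eps$ depend only on $\alpha,a,b,t$. Choose $c>0$ with $8cK^2+14c\Delta^2\le\eps$.

\emph{Compactness.} On $G$, consider
\[
U_1=x^\top Hx,\qquad U_2=\ip\one x,\qquad U_3=\sum_v\big(1-(1-c)^{\deg v}\big)=\E\big[|Z|\bigm|G\big].
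\]
Each is a sum of bounded local functions. Along any subsequence from Lemma~\ref{lem:limit}, their expectations divided by $n$ tend to $-6\eps$, $0$ and $1-e^{-c\Delta}$.

Hence there are a finite $\cF$ and $\delta_0>0$ with the following property. Every large instance with $|\E\ip\chi{\one_{T_F}}|\le2\delta_0n$ for all $F\in\cF$ satisfies
\[
\E U_1\le-5\eps n,\qquad|\E U_2|\le\tfrac14\sqrt{\eps/\Delta}\;n,\qquad\E U_3\le2c\Delta n .
\]
Otherwise, letting $\cF$ exhaust the patterns, $\delta_0\to0$ and $n\to\infty$ would give a sequence contradicting these limits.

Toggling an edge changes $O(1)$ entries of $x$, all at vertices of bounded degree. So each $U_i$, like each $\ip\chi{\one_{T_F}}$, has variance $O(n)$. With probability $1-o(1)$, therefore, either the first case of the lemma holds, or
\[
U_1\le-4\eps n,\qquad4\Delta U_2^2/n\le\eps n,\qquad U_3\le3c\Delta n .
\]

\emph{The effect of probing.} In the latter event, use $X=xx^\top$ to bound $\Phi(G_1)$. The graph $G_1$ is obtained from $G$ by resampling the inactive pairs. At most $Kn$ edges of $G$ meet the support of $x$. Both ends of such an edge have degree at most $K$, so it is inactive with probability at most $2cK$. The expected number of new edges is at most $\frac\Delta n(cn^2/2+nU_3)\le3.5\,c\Delta^2n$. Each of these changes moves $x^\top Hx$ by at most $4$, and deleting other edges has no effect. Thus
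\[
f(1)\ge4\eps n-\eps n-(8cK^2+14c\Delta^2)n\ge2\eps n .\qquad\qed
\]

\section{Bounds for Mean Estimation}\label{sec:mean}

We prove Theorem~\ref{thm:mean}, scaling so that $\sigma=1$. Known results give the following bound, which also holds against adaptive adversaries.

\begin{lemma}\label{lem:base}
Given $N$ points in $\R^D$, at least $\alpha N/2$ of them good, with $\alpha N$ at least a large constant, we can efficiently list $O(1/\alpha)$ candidates. With probability $0.999$, one has squared error $O(1/\alpha+D/(\alpha^2N))$.
\end{lemma}

This has the desired order once $D=O(\alpha N)$. Our task is thus to find a subspace of that dimension that nearly contains $\mu$. The next lemma does so, given a rough estimate to use as the origin.

\begin{lemma}\label{lem:barrier}
Let $x_1,\dots,x_N\in\R^N$ include $m$ good points with mean $\nu$, the others being oblivious. Suppose that $m$ is at least a large constant and that $\|\nu\|^2\le R\le N/64$ for a known $R>0$. We can efficiently find a subspace $E$ with $\dim E\le4\sqrt{NR}$ such that, with probability $0.999$, $\dist(\nu,E)^2=O(N/m)$.
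\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:mean}}

Split the data at random into five batches of size $N=\lfloor n/5\rfloor$. With probability $0.999$, each has at least $\alpha N/2$ good points. We use one batch in each of the following steps, so its good points are independent of everything computed earlier.
\begin{enumerate}
\item The span of the first batch contains the average of its good points. By Markov's inequality, it is within squared distance $O(d/(\alpha n))$ of $\mu$. Project $\mu$ and the remaining data onto this span, and regard it as a subspace of $\R^N$.
\item Lemma~\ref{lem:base} gives $O(1/\alpha)$ centers, one of them within squared distance $R=O(\alpha^{-2})$ of $\mu$.
\item Apply Lemma~\ref{lem:barrier} with each center as the origin. This gives affine subspaces of dimension $O(\sqrt N/\alpha)=O(\alpha N)$. One of them is within squared distance $O(1/\alpha)$ of $\mu$.
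\item Project onto each of these subspaces and apply Lemma~\ref{lem:base}. This gives $O(\alpha^{-2})$ candidates, one with squared error $O(1/\alpha)$.
\item Their span has dimension $O(\alpha N)$. Project onto it and apply Lemma~\ref{lem:base} once more. This gives $O(1/\alpha)$ candidates, one with squared error $O(1/\alpha)$.
\end{enumerate}
Steps 3 and 4 need to succeed only for one accurate center. So the total failure probability is below $0.01$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:base}}

By \cite[Proposition B.1]{CSV}, with probability $1-e^{-m/64}$, the $m$ good points contain a subset of size at least $m/2$ whose second moment matrix about $\mu$ is at most $S^2\,\mathrm{Id}$, where $S^2=8(1+2D/m)$. In particular, its average is within $S$ of $\mu$. Whenever a $\beta$ fraction of a data set has empirical covariance at most $S^2\,\mathrm{Id}$, the algorithms of \cite{CMY,DKKLT} efficiently list $O(1/\beta)$ points, one of which is, with high probability, within $O(S/\sqrt\beta)$ of the average of that fraction. Take $\beta=\alpha/4$. \qed

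\subsubsection*{Proof of Lemma~\ref{lem:barrier}}

We scan the points, accepting some of them. We maintain a subspace $V$, a number $u$, and the sum $M$ of $x_ix_i^\top$ over accepted points. Let $B$ be the compression of $u\,\mathrm{Id}-M$ to $V$, and let $\Pi$ be the projection onto $V$. Start with $V=\R^N$, $u=100N$ and $M=0$, and put $\tau=400\sqrt{NR}$. For each $x_i$ in turn:
\begin{enumerate}
\item Replace $V$ by the span of the eigenvectors of $B$ with eigenvalue at least $\tau$.
\item Put $B'=B+100\,\mathrm{Id}$, $\;Q=\dfrac{B'^{-2}}{\tr B^{-1}-\tr B'^{-1}}+B'^{-1}$, and $z=\Pi x_i$.
\item Accept $x_i$ if $z^\top Qz\le1$. In either case, increase $u$ by $100$.
\end{enumerate}
At the end, output $E=V^\perp$.

\emph{Dimension.} If $x_i$ is accepted, then $z^\top B'^{-1}z<1$. So $B'-zz^\top\succ0$, and by the Sherman--Morrison formula,
\[
\tr(B'-zz^\top)^{-1}=\tr B'^{-1}+\frac{z^\top B'^{-2}z}{1-z^\top B'^{-1}z}\le\tr B^{-1}.
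\]
Thus $B$ stays positive definite, and $\tr B^{-1}$ never increases from its initial value $1/100$. Each direction removed from $V$ lowers it by at least $1/\tau$. Hence $\dim E\le\tau/100=4\sqrt{NR}\le N/2$.

\emph{Good points are accepted.} We have $\tr B^{-1}-\tr B'^{-1}\ge100\tr B'^{-2}$, so $\tr Q\le0.02$. The matrix $B'$ has at least $N/2$ eigenvalues, all in $[\tau,200N]$. So $\|Q\|\le800N/\tau^2+1/\tau\le0.01/R$. A good point is independent of the past, and therefore
\[
\E[z^\top Qz\mid\text{past}]\le\tr Q+R\|Q\|\le0.03 .
\]
It is accepted with conditional probability at least $0.97$. With probability $1-e^{-\Omega(m)}$, the set $J$ of accepted good points thus has size at least $m/2$.

\emph{Distance.} At the end, $\Pi M\Pi\preceq200N\,\mathrm{Id}$. By Cauchy--Schwarz, $\|\Pi\sum_{i\in J}x_i\|^2\le200Nm$. For good $i$, the vector $\one[i\in J](x_i-\nu)$ has second moment at most $N$, and its mean given the past has norm at most $1$. Splitting the sum into a martingale and a drift gives
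\[
\E\Big\|\sum_{i\in J}(x_i-\nu)\Big\|^2\le2mN+2m^2\le4mN .
\]
By Markov's inequality and the triangle inequality, $|J|\,\|\Pi\nu\|=O(\sqrt{mN})$ with the required probability. \qed

\section{Lower Bounds}\label{sec:lower}

In both lower bounds, the adaptive adversary builds a data set with many overlapping, equally valid explanations. This is in the spirit of Steinhardt's construction for cliques \cite{Ste}.

\subsubsection*{Proof of Theorem~\ref{thm:adaptive}}

\emph{Overlapping communities.} Put $\Delta=C/(\alpha(1-\alpha))^2$ and fix an integer $m$. Let $I_1,\dots,I_m$ each contain every vertex independently with probability $\alpha$, and put $\chi^\ell=\one_{I_\ell}-\alpha\one$. Under the law $P_\ell$, join each pair $uv$ independently with probability
\[
\frac\Delta n\prod_{j\le\ell}(1+\chi^j_u\chi^j_v).
\]
Write $I=I_1$, and let $Y$ be the set of edges meeting $I$. Under $P_1$, the set $Y$ follows our model with $a=\Delta(1+(1-\alpha)^2)$ and $b=\Delta(1-\alpha(1-\alpha))$. These parameters satisfy $\alpha a+(1-\alpha)b=\Delta$ and $\theta^2=C\Delta$.

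We claim that if $\alpha$ is small in terms of $C$ alone, then every sequence of events about $(I,Y)$ with probability $o(1)$ under $P_1$ has probability $o(1)$ under $P_m$.

\emph{The claim implies the theorem.} Suppose that an algorithm achieves weak list recovery with $L$ sets and constant $\delta$. Let the adversary draw the rest of the graph from its conditional law under $P_m$ given $(I,Y)$. The failure probability given $(I,Y)$ has mean $o(1)$ under $P_1$, and so also under $P_m$. By symmetry, under $P_m$, with probability $1-o(1)$ the list contains for every $\ell$ a set $T$ with $\ip{\chi^\ell}{\one_T}\ge\delta n$.

But $\|\chi^\ell\|^2\le n$, and with probability $1-o(1)$ we have $\ip{\chi^\ell}{\chi^j}=o(n)$ for all $j\ne\ell$. So one set can serve at most $2/\delta^2$ values of $\ell$. Taking $m>2L/\delta^2$ gives a contradiction.

\emph{An inequality.} Let $h(\xi)=(1+\xi)\log(1+\xi)-\xi$ and $\psi(x)=\alpha^2h(|x|/\alpha^2)$. For small $\alpha$,
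\begin{equation}\label{eq:psi}
\Delta|xy|\le\tfrac1{20}\big(\psi(x)+\psi(y)/\alpha\big)\qquad\text{whenever }|x|\le3\alpha .
\end{equation}
Since $\Delta\le4C/\alpha^2$, it suffices to check that $80C\xi\eta\le h(\xi)+h(\eta)/\alpha$ for $0\le\xi\le3/\alpha$ and $\eta\ge0$. Because $h$ is superlinear, this holds if $\eta\ge\eta_0$ for some $\eta_0=\eta_0(C)$. For the same reason it holds if $\eta\le\eta_0$ and $\xi\ge\xi_0(C)$. In the remaining bounded region, $h(\xi)\ge c_0\xi^2$ and $h(\eta)\ge c_0\eta^2$ with $c_0=c_0(C)>0$. There the right side is at least $2c_0\xi\eta/\sqrt\alpha$, which is enough for small $\alpha$.

\emph{Proof of the claim.} It suffices to compare $P_\ell$ with $P_{\ell-1}$ for each $2\le\ell\le m$. Condition on $I_1,\dots,I_{\ell-1}$. These sets divide the vertices into classes $s$, of sizes $n_s$. Under $P_{\ell-1}$, a pair with classes $s,s'$ is an edge with probability $p_{uv}=\Delta W_{ss'}/n$, where $W_{ss'}$ is the product above. Each factor of $W$ averages to $1$ in either argument, and the first factor is at most $2$. So with probability $1-o(1)$,
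\begin{equation}\label{eq:W}
\sum_{s'}W_{ss'}n_{s'}\le2n\quad\text{for all }s,\qquad\sum_{s\subseteq I}W_{ss'}n_s\le3\alpha n\quad\text{for all }s'.
\end{equation}

Restrict $I_\ell$ to the event, of probability $1-o(1)$, that it contains at most a $2\alpha$ fraction of each class. By Cauchy--Schwarz, it is enough to bound the second moment of the restricted likelihood ratio of $Y$. Let $\tilde\chi$ be an independent copy of $\chi^\ell$, let $\tau_v=\chi^\ell_v\tilde\chi_v$, and let $x_s$ be the average of $\tau$ over class $s$. The second moment is the expectation, on the event that both copies obey the restriction, of
\[
\prod_{uv\text{ meeting }I}\Big(1+\frac{p_{uv}}{1-p_{uv}}\tau_u\tau_v\Big)\le\exp\Big(O(1)+\frac\Delta n\sum_{s\subseteq I}\sum_{s'}W_{ss'}n_sn_{s'}|x_sx_{s'}|\Big).
\]
On that event $|x_s|\le3\alpha$. By \eqref{eq:psi} and \eqref{eq:W}, the exponent is at most $O(1)+\frac14\sum_sn_s\psi(x_s)$.

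Now drop the restriction. The $\tau_v$ are independent and centered, with $|\tau_v|\le1$ and variance at most $\alpha^2$. Bennett's inequality gives $\Pr[n_s\psi(x_s)\ge w]\le2e^{-w}$ for all $w\ge0$, and so $\E e^{n_s\psi(x_s)/4}\le2$. There are at most $2^m$ classes, and they are independent. The second moment is therefore $O(1)$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:meanlower}}

Let $s=\alpha^2n$, and take the $rk$ lines of the plane $\mathbb F_k^2$ in $r$ fixed directions. Give each line $\ell$ an independent vector $\mu_\ell\sim N\big(0,\frac1{s(r-1)}\mathrm{Id}\big)$. For each $p\in\mathbb F_k^2$, draw independent standard Gaussian vectors $\zeta_{p,1},\dots,\zeta_{p,s}$ with average $\bar\zeta_p$. The data are the $n$ points
\[
x_{p,i}=\sum_{\ell\ni p}\mu_\ell+\zeta_{p,i}-\bar\zeta_p .
\]

Fix a line $\ell$. Any other line meets it at most once. So the sums $\sum_{\ell'\ni p,\,\ell'\ne\ell}\mu_{\ell'}$, for $p\in\ell$, are independent with law $N(0,\mathrm{Id}/s)$, which is the law of $\bar\zeta_p$. A Gaussian sample mean is independent of the residuals. Hence, given $\mu_\ell$, the $\alpha n$ points $x_{p,i}$ with $p\in\ell$ are independent draws from $N(\mu_\ell,\mathrm{Id})$. An adaptive adversary can draw the remaining points from their conditional law. Every line is thus a valid choice of good data for the same joint distribution.

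With probability $0.9$, all squared distances between the $\mu_\ell$ are at least $d/(sr)$. Each candidate is then at squared distance less than $d/(4sr)$ from at most one of them. A list of at most $rk/2$ candidates misses a uniformly chosen $\mu_\ell$ with probability at least $0.45$. By averaging, some fixed $\ell$ and $\mu_\ell$ are as claimed. \qed

\section{Applications}\label{sec:app}

\begin{proof}[Proof of Corollary~\ref{cor:partition}]
In the directed model, the rows of $A$ indexed by $I$ are independent, with mean $\mu=(b\one+(a-b)\one_I)/n$ and covariance at most $\frac{\max(a,b)}n\mathrm{Id}$. Theorem~\ref{thm:mean} with $d=n$ gives a candidate with $\|\hat\mu-\mu\|^2=O(\max(a,b)/(\alpha n))$. Let $T$ be the set of coordinates of $\hat\mu$ that are closer to $a/n$ than to $b/n$. Each element of $T\triangle I$ contributes at least $(a-b)^2/(4n^2)$ to the squared error, which gives the bound.

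In the undirected model, split the vertices at random into halves $V_1,V_2$. With probability $0.99$, each contains at least $\alpha n/4$ vertices of $I$. In the submatrix with rows $V_1$ and columns $V_2$, the rows in $I$ are identically distributed, independent of each other, and independent of all other rows. The argument above therefore lists $O(1/\alpha)$ candidates for $I\cap V_2$. Do the same for $I\cap V_1$, and output all unions of one candidate from each list.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} E.~Abbe and C.~Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem{BMR} J.~Banks, S.~Mohanty and P.~Raghavendra. Local statistics, semidefinite programming, and community detection. \emph{SODA}, 2021.
\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
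\bibitem{BS} I.~Benjamini and O.~Schramm. Recurrence of distributional limits of finite planar graphs. \emph{Electron. J. Probab.}, 2001.
\bibitem{BV} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025.
\bibitem{BBKS} J.~B{\l}asiok, R.-D.~Buhai, P.~Kothari and D.~Steurer. Semirandom planted clique and the restricted isometry property. \emph{FOCS}, 2024.
\bibitem{BLM} C.~Bordenave, M.~Lelarge and L.~Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.}, 2018.
\bibitem{BKS} R.-D.~Buhai, P.~Kothari and D.~Steurer. Algorithms approaching the threshold for semi-random planted clique. \emph{STOC}, 2023.
\bibitem{CHLLN} C.~Canonne, S.~Hopkins, J.~Li, A.~Liu and S.~Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023.
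\bibitem{CSV} M.~Charikar, J.~Steinhardt and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017; full version on arXiv.
\bibitem{CMY} Y.~Cherapanamjeri, S.~Mohanty and M.~Yau. List decodable mean estimation in nearly linear time. \emph{FOCS}, 2020.
\bibitem{DKMZ} A.~Decelle, F.~Krzakala, C.~Moore and L.~Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\bibitem{DKKLT} I.~Diakonikolas, D.~Kane, D.~Kongsgaard, J.~Li and K.~Tian. List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}, 2021.
\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}, 2018.
\bibitem{DDHS} J.~Ding, T.~d'Orsi, Y.~Hua and D.~Steurer. Reaching Kesten--Stigum threshold in the stochastic block model under node corruptions. \emph{COLT}, 2023.
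\bibitem{DDNS} J.~Ding, T.~d'Orsi, R.~Nasser and D.~Steurer. Robust recovery for stochastic block models. \emph{FOCS}, 2021.
\bibitem{FM} Z.~Fan and A.~Montanari. How well do local algorithms solve semidefinite programs? \emph{STOC}, 2017.
\bibitem{FK} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{HHMRS} S.~Hopkins, Y.~Hua, S.~Mohanty, A.~Rajaraman and D.~Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
\bibitem{HS} S.~Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{Mas} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{MRW} S.~Mohanty, P.~Raghavendra and D.~Wu. Robust recovery for stochastic block models, simplified and generalized. \emph{STOC}, 2024.
\bibitem{MPW} A.~Moitra, W.~Perry and A.~Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
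\bibitem{MNS1} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{MNS2} E.~Mossel, J.~Neeman and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 2018.
\bibitem{SKZ} A.~Saade, F.~Krzakala and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NIPS}, 2014.
\bibitem{Ste} J.~Steinhardt. Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv preprint, 2017.
\bibitem{SCV} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{Yao} A.~Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
\end{thebibliography}

\end{document}
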